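\documentclass[11pt]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\val}{\operatorname{val}}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\be{\mathbf e}
\def\bzero{\mathbf 0}
\def\bone{\mathbf 1}

\title{The Maximum Number of Facets of a $0,1$-Polytope\\ is $d!$ up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for all large $d$, some $d$-dimensional $0,1$-polytope has at least $d!/d^C$ facets, where $C$ is an absolute constant. With the known upper bound, this determines the maximum number of facets up to a polynomial factor, and it disproves a conjecture of Castillo and Ferroni. The same construction gives polyhedra $\{x\in\RR^d: Ax\le\bone\}$, with a $0,1$-matrix $A$, that have at least $d!/d^C$ vertices.
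\end{abstract}

\section{Introduction}

For a matrix $A\in\{0,1\}^{m\times d}$ and a vector $b\in\RR^m$, write $P(A,b)=\{x\in\RR^d: Ax\le b\}$. Elbassioni, Lotker and Seidel \cite{ELS} proved that $P(A,b)$ has at most $d!$ vertices, and used the permutahedron to attain this number. Their example has right-hand sides of order $d^2$, and one may ask how much it owes to them. By polarity, the case $b=\bone$ is essentially the question of how many facets a $0,1$-polytope can have. We show that fixing $b=\bone$ costs only a polynomial factor. Let $\bar A$ denote the matrix obtained from $A$ by exchanging $0$ and $1$.

\begin{theorem}\label{t-main}
There is a constant $C$ such that, for every sufficiently large $d$, some $0,1$-matrix $A$ with $d$ columns has the following properties.
\begin{itemize}
\item[(i)] The convex hull of the rows of $A$ is a $d$-dimensional polytope with at least $d!/d^C$ facets.
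\item[(ii)] Each of the polyhedra $P(A,\bone)$, $\{x\ge\bzero: Ax\le\bone\}$ and $\{x\ge\bzero:\bar Ax\ge\bone\}$ has at least $d!/d^C$ vertices.
\end{itemize}
\end{theorem}

Only the value of $C$ can be improved. In (ii), the bound of \cite{ELS}, applied to each possible support of a vertex, allows at most $\sum_k\binom dk k!<3\,d!$ vertices. For (i), let $F(d)$ be the maximum number of facets of a $d$-dimensional $0,1$-polytope. Fleiner, Kaibel and Rote \cite{FKR} proved that $F(d)\le 30(d-2)!$ for large $d$. Hence
$$
F(d)=\frac{d!}{d^{\Theta(1)}}.
$$

The problem of estimating $F(d)$ is due to Fukuda and Ziegler; see \cite{KRSZ,Z}. B\'ar\'any and P\'or \cite{BP} gave the first superexponential lower bound. It was raised to $(cd/\log d)^{d/2}$ by Gatzouras, Giannopoulos and Markoulakis \cite{GGM}, and to $(cd)^{d/2}$ by Friedland \cite{Fr}. The best previous bound is that of Castillo and Ferroni \cite{CF}:
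$$
F(d)\ge (d-\lceil 2\log d\rceil-1)!=d!/d^{\Theta(\log d)}.
$$
(Logarithms are to base $2$.) They asked whether $\log(d!/F(d))$ has order $\log d$ or $\log^2d$, and conjectured that it is asymptotic to a positive multiple of $\log^2 d$ \cite[Conjecture 5.1]{CF}. Theorem \ref{t-main} shows that the order is $\log d$.

From \cite{CF} we take the idea of storing the right-hand sides of a permutahedron in $O(\log d)$ auxiliary coordinates. There these coordinates have the same coefficients in all the facets that are counted, so each of them loses a factor of about $d$. We recover these factors by letting the coefficients vary. With two permutahedra in place of one, the facets are governed by a transportation problem, and every tight cycle imposes a linear equation on the auxiliary coefficients. Long cycles give a great variety of equations even if only $O(\sqrt{\log d})$ coefficients occur in them. These few coefficients are made to determine one another, at a loss of $2^{O(\sqrt{\log d})}$ each. They then determine the other $O(\log d)$ coefficients, at a constant loss each.

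Section \ref{s2} sets up four tools, and Section \ref{s3} combines them in a random construction.

\section{Preliminaries}\label{s2}

\paragraph{Tables.}
Let $n_1,n_2\ge2$. A {\it table} is a finite indexed family of {\it entries} $(k,j,w)$, each with a {\it row} $k\in\{0,\ldots,n_1\}$, a {\it column} $j\in\{0,\ldots,n_2\}$ and a {\it label} $w\in\{0,1\}^p$. One of the $p$ label coordinates has index $0$. A {\it solution} is a triple $(\phi,\psi,c)$, where $\phi$ and $\psi$ are real functions on the rows and the columns and $c\in\RR^p$, such that
$$
\phi(k)+\psi(j)\le c\cdot w\qquad\mbox{for every entry }(k,j,w).
$$
We call $c\cdot w$ the {\it price} of $w$, and call an entry {\it tight} if equality holds. Solutions are identified if they differ by adding a constant to $\phi$ and subtracting it from $\psi$.

A solution is {\it rigid} if $c_0>0$, the functions $\phi$ and $\psi$ are strictly concave, and the following holds. Whenever $c'_0=0$ and $\phi'(k)+\psi'(j)=c'\cdot w$ for all tight entries, we have $c'=\bzero$, and $\phi'$ and $-\psi'$ equal the same constant.

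With a table we associate the set
$$
V=\Big\{(x,y,w)\in\{0,1\}^{n_1}\times\{0,1\}^{n_2}\times\{0,1\}^{p}:\ \big(\textstyle\sum_i x_i,\sum_i y_i,w\big)\mbox{ is an entry}\Big\}.
$$

\begin{observation}\label{o-table}
Suppose that a table has $X\ge1$ rigid solutions with the same value of $c_0$. Then $\conv V$ is full-dimensional, and the inequalities
\begin{equation}\label{e-facet}
\sum_{k=1}^{n_1}\big(\phi(k-1)-\phi(k)\big)x_{\pi(k)}+\sum_{j=1}^{n_2}\big(\psi(j-1)-\psi(j)\big)y_{\sigma(j)}+c\cdot w\ \ge\ \phi(0)+\psi(0),
\end{equation}
for these solutions and all permutations $\pi,\sigma$, define $n_1!\,n_2!\,X$ distinct facets.
\end{observation}

\begin{proof}
Suppose that $x$ has $k$ ones. By strict concavity, the first sum is at least $\phi(0)-\phi(k)$, with equality exactly when $x$ is the indicator vector $x^k$ of $\{\pi(1),\ldots,\pi(k)\}$. The same holds for the second sum, with vectors $y^j$. So (\ref{e-facet}) is valid on $V$, with equality exactly at the points $(x^k,y^j,w)$ given by tight entries.

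Affine functions on $\RR^{n_1+n_2+p}$ correspond bijectively to triples $(\phi',\psi',c')$ with $\phi'(0)=0$, the value at $(x^k,y^j,w)$ being $c'\cdot w-\phi'(k)-\psi'(j)$. By rigidity, the affine functions that vanish at all equality points form a one-dimensional space. Thus these points span a hyperplane. Since $c_0$ is given, the hyperplane determines (\ref{e-facet}), and hence $\pi$, $\sigma$ and the solution. In particular, subsets of $V$ span at least two hyperplanes, so $\conv V$ is full-dimensional.
\end{proof}

\paragraph{Registers.}
A {\it register} of depth $q$ is a set of $5q$ label coordinates, indexed by the pairs $(i,s)$ with $0\le i<q$ and $1\le s\le5$. The coordinates with a fixed $s$ form {\it track} $s$. A track can carry any integer in $[0,2^q)$, written in binary. Put $\val(w)=\sum_{i,s}2^iw_{i,s}$.

Given $s$, let $s',s''$ be the two smallest elements of $\{1,2,3\}\setminus\{s\}$. The two tracks other than $s,s',s''$ are {\it free for $s$}. Define
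$$
\be^+_{i,s}=\be_{i,s},\qquad \be^-_{i,s}=\be_{i-1,s'}+\be_{i-1,s''}\quad(i\ge1),\qquad\be^-_{0,s}=\bzero .
$$
For fixed $s$ these vectors have pairwise disjoint supports. The {\it increments} of a vector $c$ on the register are the numbers $\delta_{i,s}=c\cdot(\be^+_{i,s}-\be^-_{i,s})$. The map from $c$ to its increments is given by a unitriangular integer matrix. So we may prescribe the increments freely, and integer increments give an integer vector $c$.

\begin{observation}\label{o-reg}
If all increments lie in $[\eta,K\eta]$, where $\eta>0$, then the number $\lambda=\frac13\sum_i2^{-i}(\delta_{i,1}+\delta_{i,2}+\delta_{i,3})$ satisfies $\lambda\ge\eta$ and
$$
|c\cdot w-\lambda\val(w)|\le10q^2K\eta\qquad\mbox{for all }w\in\{0,1\}^{5q}.
$$
\end{observation}

\begin{proof}
Let $\bar c_i$ and $\bar\delta_i$ be the averages of $c_{i,s}$ and $\delta_{i,s}$ over $s\le3$, with $c_{-1,s}=0$. Then $\bar c_i=2\bar c_{i-1}+\bar\delta_i$, which gives $0\le2^i\lambda-\bar c_i\le K\eta$. Also
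$$
c_{i,s}-\bar c_i=-(c_{i-1,\min(s,3)}-\bar c_{i-1})+\delta_{i,s}-\bar\delta_i ,
$$
so $|c_{i,s}-\bar c_i|\le qK\eta$. Hence $|c_{i,s}-2^i\lambda|\le2qK\eta$ for each of the $5q$ coordinates.
\end{proof}

\paragraph{Staircases.}
Let $L\ge2$, and let $\langle j\rangle\in\{0,\ldots,2L-1\}$ be the residue of $j$ modulo $2L$. Let $I$ be a set of $m$ integers with distinct residues, ordered by residue. Consider the grid $\{0,\ldots,2L-1\}\times I$. We regard its cell $(\kappa,j)$ as an edge between $\kappa\bmod L$ and $j$ in a bipartite multigraph with $L+m$ nodes. Put
$$
z(\kappa)=\lfloor\kappa/L\rfloor,\qquad h(\kappa,j)=\kappa(\kappa-\langle j\rangle),\qquad N(m)=\binom{L+m-2}{L-1}.
$$

A {\it staircase} $\Gamma$ is a sequence of $L+m$ cells that starts in the first column at some $\kappa=\kappa_0<L$ and ends in the last column at $\kappa=\kappa_0+L$. Each step either increases $\kappa$ by one or moves to the next column. There are $L\binom{L+m-1}{L}=(L+m-1)N(m)$ staircases.

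Let $j_1,\ldots,j_\ell$ be the columns in which $\kappa$ increases, say from $\kappa_{i-1}$ to $\kappa_i$ in column $j_i$. We call $\ell\le L$ the {\it length} of $\Gamma$. For a real or vector valued function $f$ on the grid, put
$$
\partial_\Gamma f=\sum_{i=1}^{\ell}\big(f(\kappa_i,j_i)-f(\kappa_{i-1},j_i)\big).
$$
As a subgraph, $\Gamma$ is connected and spanning. It has exactly one cycle, formed by the $2\ell$ distinct cells in this sum. Note that $\partial_\Gamma z=1$, and that $\partial_\Gamma$ annihilates every function of $j$ alone and every function of $\kappa\bmod L$ alone.

For real $f$, call $\Gamma$ {\it balanced} if $\partial_\Gamma f=0$. A {\it local solution} is a pair $(\phi,\psi)$ with $\phi(\kappa\bmod L)+\psi(j)\le f(\kappa,j)$ for all cells. Its {\it tight set} consists of the cells where equality holds. The next lemma is a cyclic form of the north-west corner rule for Monge arrays \cite{H}. The triangulation in its proof is akin to the alcove triangulations of \cite{LP}.

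\begin{lemma}\label{l-stair}
Let $f=\alpha+\beta z+uh+\rho$, where $\alpha,\beta\in\RR$, $u>0$ and $|\rho(\kappa,j)|<u/4$ for all cells.
\begin{itemize}
\item[(a)] Every balanced staircase is the tight set of a local solution.
\item[(b)] If $B$ staircases are balanced, then at least $N(m)-(L+m)B$ spanning trees are tight sets of local solutions.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\langle j\rangle<\langle j'\rangle$ we have
$$
f(\kappa,j')+f(\kappa+1,j)-f(\kappa,j)-f(\kappa+1,j')>0.
$$
Choose $\Phi$ on $\{\kappa_0,\ldots,\kappa_0+L\}$ and $\psi$ on $I$ so that $\Phi(\kappa)+\psi(j)=f(\kappa,j)$ on $\Gamma$. At any other cell with $\kappa$ in this range, $f-\Phi-\psi$ is a nonempty sum of expressions of the displayed form, so it is positive. Hence the function $\mu(\kappa)=\min_j(f(\kappa,j)-\psi(j))$, defined for $0\le\kappa<2L$, extends $\Phi$.

The difference $\mu(\kappa+1)-\mu(\kappa)$ lies between the least and the greatest value of $f(\kappa+1,j)-f(\kappa,j)$. Since $h(\kappa+1,j)-h(\kappa,j)=2\kappa+1-\langle j\rangle$, we get for $0\le\kappa\le L-2$
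$$
\mu(\kappa+1)-\mu(\kappa)<u\,(2\kappa+3/2)<\mu(\kappa+L+1)-\mu(\kappa+L).
$$
So $\mu(\kappa+L)-\mu(\kappa)$ is strictly increasing in $\kappa$. At $\kappa_0$ it equals $\partial_\Gamma f=0$. For every other $\kappa<L$, the strictly smaller of $\mu(\kappa)$ and $\mu(\kappa+L)$ is therefore the one whose argument lies between $\kappa_0$ and $\kappa_0+L$. Thus $\phi(\kappa)=\min(\mu(\kappa),\mu(\kappa+L))$ gives a local solution with tight set $\Gamma$.

(b) The points $(\be_{\kappa\bmod L},\be_j,z(\kappa))$ are the vertices of the prism $\Delta_{L-1}\times\Delta_{m-1}\times[0,1]$, whose normalized volume is $(L+m-1)N(m)$. The faces of the regular subdivision with heights $f$ are the tight sets of local solutions for the functions $f+\zeta z$, $\zeta\in\RR$. Every staircase $\Gamma$ is such a face, by (a) with $\zeta=-\partial_\Gamma f$. It is a full-dimensional lattice simplex, because it is connected and spanning and $\partial_\Gamma z\ne0$. The number of staircases equals the normalized volume, so they fill the prism. Hence every tight set, for every $\zeta$, is contained in a staircase.

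For small $\zeta>0$ no staircase is balanced for $f+\zeta z$, so all tight sets are forests. The maximal ones are then spanning trees that triangulate $\Delta_{L-1}\times\Delta_{m-1}$. Every triangulation of this polytope by its vertices has $N(m)$ maximal simplices \cite[Section 6.2]{DRS}. Let $\zeta\to0$ along a sequence on which these $N(m)$ trees stay the same. In the limit, each tree is contained in a tight set for $f$. This set is either the tree itself or a whole staircase, which is then balanced. A staircase contains at most $L+m$ spanning trees, and the claim follows.
\end{proof}

\paragraph{Hashing.}
The last tool is a form of the leftover hash lemma \cite{ILL}.

\begin{observation}\label{o-hash}
Let $Q$ be a prime, and let $Z$ be a random vector in $(\ZZ/Q\ZZ)^J$ that takes no value with probability more than $\varepsilon$. Then for all but a fraction $4Q^2\varepsilon$ of the vectors $\tau\in(\ZZ/Q\ZZ)^J$, the variable $Z\cdot\tau$ takes each residue with probability between $1/(2Q)$ and $2/Q$.
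\end{observation}

\begin{proof}
Two distinct vectors have the same product with a uniformly random $\tau$ with probability $1/Q$. So the mean over $\tau$ of $\sum_y(\Pr[Z\cdot\tau=y]-1/Q)^2$ is at most $\varepsilon$. Apply Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{t-main}}\label{s3}

Throughout, $d$ is sufficiently large and all implied constants are absolute. Fix a prime $Q\in[d^2,2d^2]$, and put
$$
r=\lceil\sqrt{\log d}\,\rceil,\quad L=2^r,\quad J=60r,\quad q=8\lceil\log d\rceil,\quad R=8L^3,\quad\eta=\lfloor Q/L^2\rfloor .
$$
Then $L=d^{o(1)}$, $L$ exceeds every fixed power of $\log d$, and $L^r=d^{O(1)}$. Since $|h|\le4L^2$, every staircase satisfies $|\partial_\Gamma h|\le R$. Put also
$$
p=1+100r+5q,\qquad G=\Big\lfloor\frac{d-p}{2L}\Big\rfloor,\qquad n_1=GL-1,\qquad n_2=d-p-n_1 .
$$
Thus $n_1+n_2+p=d$ and $|n_1-n_2|\le2L+2$. We construct a table with $\binom{n_1+n_2}{n_1}d^{\,p-O(1)}$ rigid solutions, all having $c_0=Q$.

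\subsection{The table}

The $p$ label coordinates consist of coordinate $0$, the {\it hash coordinates} $1,\ldots,J$, a {\it small register} of depth $8r$, and a {\it large register} of depth $q$. The hash coordinates and those of the small register are called {\it low}. There are $100r$ of them.

For $0\le g<G$, the rows $gL,\ldots,gL+L-1$ form {\it group} $g$. Each group receives one of $p-1$ {\it types}. There is one {\it low type} for each low coordinate, and there are $5q$ {\it high types} $[s,t]$, where $1\le s\le5$ and $1\le t\le q$. We distribute the types evenly, so that each occurs at least $d/(3Lp)$ times.

For each group $g$ we make the following choices, all independently.
\begin{itemize}
\item A uniformly random bit $\chi_g$.
\item An integer $\theta_g$. It is uniformly random in $[-R,R]$ for a low type, and equals $5Rt$ for type $[s,t]$.
\item For all $0\le\kappa<2L$ and $0\le j\le n_2$, a $0,1$-vector $\xi_g(\kappa,j)$ on the coordinates $0,\ldots,J$, with independent components. Component $0$ equals $1$ with probability $1/2$, and each other component equals $1$ with probability $L^{-1/2}$.
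\end{itemize}

The table has one entry for each triple $(g,\kappa,j)$ as above and each {\it permitted} set $U\subseteq\{0,\ldots,q-1\}$. For type $[s,t]$, the permitted sets are those of size $t-1+z(\kappa)$. For a low type, only $U=\emptyset$ is permitted, and we put $s=1$. The entry lies in row $k=gL+(\kappa\bmod L)$ and column $j$. Its label has the following three parts, and all unspecified components are $0$.
\begin{itemize}
\item[(L1)] The large register holds $\sum_{i\in U}\be^+_{i,s}+\sum_{i\notin U}\be^-_{i,s}$. In addition, its two tracks that are free for $s$ carry, in order, the numbers
$$
d^7-d^5k^2\qquad\mbox{and}\qquad d^7-d^5j^2-d^2gj .
$$
\item[(L2)] One track of the small register, fixed for the group, carries the number
$$
L^3\big(L^4+h(\kappa,j)-\theta_gz(\kappa)\big).
$$
If the type of $g$ is a coordinate $(i,s_1)$ of the small register, we use a track that is free for $s_1$. In this case the small register also holds $\be^+_{i,s_1}$ if $\chi_gz(\kappa)=1$, and $\be^-_{i,s_1}$ otherwise.
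\item[(L3)] The coordinates $0,\ldots,J$ hold $\xi_g(\kappa,j)$.
\end{itemize}
The numbers in (L1) lie in $[0,d^7]$ and the number in (L2) lies in $[0,2L^7]$, so they fit into their tracks.

\subsection{Prices and partitions}

Call a staircase {\it long} if its length $\ell$ is at least $L^{0.9}$. For a long staircase write $\partial_\Gamma\xi_g=(Z_0,Z)$, with $Z\in[-L,L]^J$. The $J+1$ components are independent. Each is a difference of two independent binomial variables with $\ell$ trials, the success probability being $1/2$ for $Z_0$ and $L^{-1/2}$ for the others. In particular,
\begin{equation}\label{e-z0}
\Pr[Z_0=y]=\Omega(\ell^{-1/2})\ge1/L\qquad\mbox{for all integers $y$ with }|y|\le L^{0.45}.
\end{equation}

A component of $Z$ has variance at most $2L^{1/2}$, is even with probability $1/2+o(1)$, and takes each value with probability $O(L^{-1/5})$. For $v\in\{\bzero,\be_1,\ldots,\be_J\}$, let $\mathcal E_v$ be the event that $Z\equiv v\pmod2$ and $\|Z\|_\infty\le L^{1/3}$. By Chebyshev's inequality,
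\begin{equation}\label{e-ev}
\Pr[\mathcal E_v]\ge3^{-J}.
\end{equation}
Hence $Z$, whether or not it is conditioned on some $\mathcal E_v$, takes no value with probability more than $L^{-J/6}\le d^{-10}$. As $Q>2L$, this remains true modulo $Q$.

As $\ell$ and the conditioning vary, we obtain at most $L(J+2)$ distributions. Call $\tau\in\{0,\ldots,Q-1\}^J$ {\it good} if, for each of them, $Z\cdot\tau$ takes every residue modulo $Q$ with probability between $1/(2Q)$ and $2/Q$. By Observation \ref{o-hash}, at least half of all $\tau$ are good.

An integer vector $c$ is {\it admissible} if it satisfies the following two conditions.
\begin{itemize}
\item[(A1)] We have $c_0=Q$, the vector $\tau=(c_1,\ldots,c_J)$ is good, and all increments on the small register lie in $[\eta,2\eta]$.
\end{itemize}
Let $\lambda_0$ be the number that Observation \ref{o-reg} assigns to the small register. Put $u=\lambda_0L^3\ge QL/2$, and define the disjoint intervals $W_t=[(5t-2)Ru,(5t+2)Ru]$ for $1\le t\le q$.
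\begin{itemize}
\item[(A2)] For each $s$, the $q$ increments $\delta_{i,s}$ on the large register lie one in each of $W_1,\ldots,W_q$, in any order.
\end{itemize}
We write $\delta[s,t]$ for the increment in $W_t$. Admissible vectors are nonnegative, and admissibility does not depend on the random choices.

Let $c$ be admissible. Among the entries with a given $(g,\kappa,j)$ there is a unique {\it cheapest} one, in which $U$ indexes the $|U|$ smallest increments of track $s$. Its price is
$$
\alpha(k)+\beta(g,j)+f_g(\kappa,j),
$$
where $\alpha(k)$ and $\beta(g,j)$ are the prices of the two numbers in (L1), and $f_g$ is the rest. By Observation \ref{o-reg} for the small register,
\begin{equation}\label{e-f}
f_g=\mbox{const}_g+\zeta_gz+u(h-\theta_gz)+\rho_g+c\cdot\xi_g,\qquad|\rho_g|=O(r^2\eta).
\end{equation}
Here $\rho_g$ is the price of the number in (L2) minus $\lambda_0$ times that number. The coefficient $\zeta_g$ equals $\delta[s,t]$ for type $[s,t]$. It equals $\chi_g$ times the corresponding increment if the type is a coordinate of the small register, and $0$ if the type is a hash coordinate. Since $|\rho_g+c\cdot\xi_g|=O(rQ)<u/4$, Lemma \ref{l-stair} applies to $f_g$.

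A {\it partition} is a sequence of integers $0=a_0<a_1<\cdots<a_G=n_2$ with $L/2\le a_{g+1}-a_g<2L$ for all $g$. Given a partition, put $I_g=\{a_g,\ldots,a_{g+1}\}$ and $N_g=N(|I_g|)\ge2^{L/2}$. Staircases and local solutions {\it of group $g$} refer to the function $f_g$ on the grid with column set $I_g$. We claim that
\begin{equation}\label{e-part}
\sum_{\rm partitions}\ \prod_gN_g\ \ge\ \frac12\binom{n_1+n_2}{n_1}.
\end{equation}
Indeed, $N_g$ counts the ways of writing $a_{g+1}-a_g$ as an ordered sum of $L$ nonnegative integers. The binomial coefficient counts the ways of writing $n_2$ as an ordered sum of $GL$ of them. A uniformly random sum of the latter kind is distributed as $GL$ independent geometric variables of mean $1$, conditioned on having total $n_2$. This condition has probability $\binom{n_1+n_2}{n_1}2^{-n_1-n_2-1}\ge1/d$. Before conditioning, a block of $L$ variables has its sum outside $[L/2,2L)$ with probability $2^{-\Omega(L)}$, by Chernoff's bound. A union bound over the $G$ blocks proves (\ref{e-part}).

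\subsection{Rigid solutions}

\begin{lemma}\label{l-glue}
Fix the random choices, an admissible $c$ and a partition. For each group take a local solution whose tight set is connected and spanning. Then the table has a solution $(\phi,\psi,c)$ whose tight entries are exactly the cheapest entries of the cells in these tight sets. Moreover, $\phi$ and $\psi$ are strictly concave and decreasing, and $\phi(0)+\psi(0)>0$.
\end{lemma}

\begin{proof}
The increments on the large register lie in $[3Ru,9qRu]$. Observation \ref{o-reg} gives $\lambda\ge3Ru$ such that every $0,1$-vector $w$ on this register has price $\lambda\val(w)+O(q^3\lambda)$. The first vector in (L1) has value $2^q-1$ or $2^q-2$. Parts (L2) and (L3) have price $O(L^5u)=O(L^2\lambda)$. So the following hold up to errors $O(\lambda\sqrt d)$:
$$
\alpha(k)\approx\lambda(d^7-d^5k^2),\qquad\beta(g,j)\approx\lambda(d^7-d^5j^2-d^2gj),\qquad f_g\approx\lambda2^q .
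$$

Normalize the local solutions $(\phi_g,\psi_g)$ by $\psi_g(a_g)=0$. If the cell $(\kappa,j)$ is tight, then $\psi_g(j')-\psi_g(j)\le f_g(\kappa,j')-f_g(\kappa,j)$ for all $j'\in I_g$. Every node meets a tight cell, so $\psi_g=O(\lambda\sqrt d)$ and $\phi_g=\lambda2^q+O(\lambda\sqrt d)$. For $k$ in group $g$ and $j\in I_g$, define
$$
\phi(k)=\alpha(k)+\phi_g(k\bmod L)-\gamma_g,\qquad\psi(j)=\beta(g,j)+\psi_g(j)+\gamma_g .
$$
Here $\gamma_0=0$, and $\gamma_g$ is chosen so that the two definitions of $\psi(a_g)$ agree. This gives
$$
\gamma_g=\lambda d^2(a_1+\cdots+a_g)+O(\lambda d^{3/2}).
$$

The entries of group $g$ with $j\in I_g$ are satisfied, and the tight ones are as stated. Now let $j\notin I_g$, say $j\in I_{g'}$. The slack of a cheapest entry of group $g$ in column $j$ is
$$
\beta(g,j)+\gamma_g-\beta(g',j)-\gamma_{g'}+O(\lambda\sqrt d)
=\lambda d^2\Big(\sum_{i=1}^{g}(a_i-j)-\sum_{i=1}^{g'}(a_i-j)\Big)+O(\lambda d^{3/2}).
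$$
If $g>g'$, the bracket is a sum of nonnegative terms that include $a_g-j\ge1$. If $g<g'$, it is a sum of nonnegative terms that include $j-a_{g+1}\ge1$. So the slack is positive.

The remaining assertions follow from $\phi(k)=\lambda(d^7+2^q-d^5k^2)+O(\lambda d^4)$ and $\psi(j)=\lambda(d^7-d^5j^2)+O(\lambda d^4)$.
\end{proof}

Fix an admissible $c$ and a partition. A {\it selection} consists of one group of each type and one staircase $\Gamma$ of each of these groups, where the staircases for low types are long. Let $\omega_\Gamma\in\ZZ^p$ be the result of applying $\partial_\Gamma$ to the labels of the cheapest entries. The two numbers in (L1) contribute nothing to $\omega_\Gamma$, since within a group one depends only on $\kappa\bmod L$ and the other only on $j$. So for every $c'\in\RR^p$ we have the following.
\begin{itemize}
\item For a low type,
$$
c'\cdot\omega_\Gamma=Z_0c'_0+Z\cdot(c'_1,\ldots,c'_J)+Y\cdot\epsilon',
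$$
where $(Z_0,Z)=\partial_\Gamma\xi_g$, the vector $\epsilon'$ lists the increments of $c'$ on the small register, and $Y$ is an integer vector determined by (L2).
\item For type $[s,t]$, the number $c'\cdot\omega_\Gamma$ is the increment $\delta'_{i,s}$ of $c'$ on the large register plus a linear form in $c'_0$ and the low coordinates of $c'$. Here $i$ is the index with $\delta_{i,s}\in W_t$.
\end{itemize}
Let $M$ be the square matrix of order $100r$ whose rows are the vectors $(Z,Y)$ for the low types. The selection {\it succeeds} if all its staircases are balanced and $M$ is nonsingular. Let $T_g$ be the number of spanning trees that are tight sets of local solutions of group $g$.

\begin{lemma}\label{l-rigid}
A successful selection gives $\prod T_g$ rigid solutions as in Lemma \ref{l-glue}, where the product is over the groups not selected. Different choices of $c$, of the partition or of the selection give different solutions.
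\end{lemma}

\begin{proof}
Use Lemma \ref{l-stair}(a) in the selected groups, take any of the $T_g$ trees in each other group, and apply Lemma \ref{l-glue}. Suppose that $c'_0=0$ and that $\phi'(k)+\psi'(j)=c'\cdot w$ for all tight entries. Applying $\partial_\Gamma$ gives $c'\cdot\omega_\Gamma=0$ for each selected staircase. As $M$ is nonsingular, the low coordinates of $c'$ vanish.The high types then show that all increments of $c'$ on the large register vanish, so $c'=\bzero$. The tight entries connect all rows and columns, so $\phi'$ and $-\psi'$ equal the same constant. Finally, a solution determines $c$ and its tight entries, and these determine the partition, the selection and the trees.
\end{proof}

\subsection{Counting}

A group has $(L+|I_g|-1)N_g$ staircases, a number between $LN_g$ and $3LN_g$. A staircase is determined by $\kappa_0$ and the cells $(\kappa_i,j_i)$. So at most $L^2(4L^2)^{L^{0.9}}=2^{o(L)}$ staircases fail to be long. In particular, at least $N_g$ of them are long.

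\begin{lemma}\label{l-prob}
Fix an admissible $c$ and a partition.
\begin{itemize}
\item[(a)] Every group satisfies $\EE\,T_g\ge(1-1/d)N_g$.
\item[(b)] For any selection, with probability at least $(QL^{101})^{-100r}$, all its staircases of low type are balanced and $M$ is nonsingular.
\item[(c)] Fix the random choices and the part of $c$ specified in (A1). A staircase of a group of type $[s,t]$ is then balanced for exactly one value of $\delta[s,t]$. This value is an integer in $W_t$, and it does not depend on the other increments on the large register.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on $\theta_g$ and $\chi_g$. All prices are integers and $c_0=Q$, so a long staircase can be balanced only if $Z\cdot\tau$ has one particular residue modulo $Q$. This has probability at most $2/Q$. By Lemma \ref{l-stair}(b),
$$
\EE\,T_g\ge N_g-3L\big(2^{o(L)}+6LN_g/Q\big)\ge(1-1/d)N_g .
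$$

(b) We expose the choices in the selected groups of low type in three rounds. First, with probability $(2R+1)^{-100r}$, each of them has $\theta_g=\partial_\Gamma h$. Condition on this.

Second, consider the $40r$ types that belong to the small register. Their vectors $Y$ form a square matrix, equal to a fixed integer matrix plus the diagonal matrix of their bits $\chi_g$. Its determinant is a multilinear polynomial in these bits, in which the product of all the bits has coefficient $1$. So the determinant is odd for at least one assignment of the bits, and hence with probability at least $2^{-40r}$. Fix such an assignment.

Third, we expose the vectors $\xi_g$. By (\ref{e-f}), a selected staircase is now balanced exactly when
$$
Z_0Q+Z\cdot\tau+y=0,\qquad\mbox{where }y=\zeta_g+\partial_\Gamma\rho_g .
$$
Here $y$ is a fixed integer with $|y|=O(Lr^2\eta)\le Q$. Take $v=\be_i$ if the type is the hash coordinate $i$, and $v=\bzero$ otherwise. By (\ref{e-ev}) and the goodness of $\tau$, with probability at least $3^{-J}/(2Q)$ the event $\mathcal E_v$ occurs and $Q$ divides $Z\cdot\tau+y$. The quotient then has absolute value at most $JL^{1/3}+1\le L^{0.45}$. By (\ref{e-z0}), $Z_0$ equals its negative with probability at least $1/L$.

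These events are independent for different groups. If they all occur, then the staircases are balanced. Moreover, $M$ is then block triangular modulo $2$, and its diagonal blocks are the identity and the matrix from the second round. So $\det M$ is odd. Since $3^J\le L^{96}$, the total probability is at least
$$
\big((2R+1)\cdot2\cdot3^J\cdot2Q\cdot L\big)^{-100r}\ge(QL^{101})^{-100r}.
$$

(c) By (\ref{e-f}), the staircase is balanced exactly when
$$
\delta[s,t]=5Rtu-u\,\partial_\Gamma h-\partial_\Gamma(\rho_g+c\cdot\xi_g).
$$
The right-hand side is $-\partial_\Gamma$ applied to the price of parts (L2) and (L3). So it is an integer that does not depend on the large register. Its last two terms are each at most $Ru$ in absolute value, so it lies in $W_t$.
\end{proof}

Let $X$ be the number of rigid solutions given by Lemma \ref{l-rigid}, over all admissible $c$, all partitions and all selections. We bound its expectation from below.

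Fix $c$, a partition and a selection. The random choices in different groups are independent, and success depends only on those in the selected groups. So the expected contribution to $X$ is $\Pr[\mbox{success}]\cdot\prod\EE\,T_g$, the product being over the groups not selected. By Lemma \ref{l-prob}(a) and $G\le d/2$, this product is at least $\frac12\prod N_g$.

Next, let the increments on the large register vary. There are $(q!)^5$ ways of assigning them to the intervals $W_t$. By Lemma \ref{l-prob}(c), for each assignment exactly one choice of their values balances all selected staircases of high type. The event in Lemma \ref{l-prob}(b) does not depend on these increments. Hence the sum of $\Pr[\mbox{success}]$ over all choices in (A2) is at least
$$
(q!)^5\,(QL^{101})^{-100r}.
$$

It remains to count the other choices. There are at least $\frac12Q^J\eta^{40r}\ge(Q/L^3)^{100r}$ choices in (A1), and at least $(d/(3Lp))^{p-1}$ choices of the selected groups. A selected group offers at least $N_g$ staircases if its type is low, and at least $LN_g$ if its type is high. Summing over the partitions with (\ref{e-part}), and using $p-1=100r+5q$ and $q!\ge(q/3)^q$, we obtain
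\begin{align*}
\EE\,X&\ge\frac14\binom{n_1+n_2}{n_1}\Big(\frac d{3Lp}\Big)^{p-1}L^{5q}\,(q!)^5\,\big(L^{104}\big)^{-100r}\\
&\ge\frac14\binom{n_1+n_2}{n_1}\,d^{\,p-1}\Big(\frac q{9p}\Big)^{5q}\big(3pL^{105}\big)^{-100r}.
\end{align*}
Now $p\le6q=O(\log d)$ and $L^r=d^{O(1)}$, so the last two factors are at least $d^{-O(1)}$. Fix a table with $X\ge\EE\,X$. By Observation \ref{o-table}, $\conv V$ is a $d$-dimensional $0,1$-polytope with at least
$$
n_1!\,n_2!\,X\ \ge\ (d-p)!\;d^{\,p-O(1)}\ \ge\ d!/d^{O(1)}
$$
facets of the form (\ref{e-facet}). Let $\bar A$ be the matrix whose rows are the points of $V$. The rows of $A$ form a reflected copy of $V$, which proves (i).

For (ii), Lemma \ref{l-glue} shows that each of these inequalities has nonnegative coefficients and a positive right-hand side. Scale it to the form $v\cdot x\ge1$ for $v\in V$, with $x\ge\bzero$. The tight points span a hyperplane that misses the origin, so they have linear rank $d$. Thus $x$ is a vertex of $\{x\ge\bzero:\bar Ax\ge\bone\}$.

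Some point of $V$ is not tight, so $\bone\cdot x>1$. The vector $x'=x/(\bone\cdot x-1)\ge\bzero$ satisfies $Ax'\le\bone$, with equality in the same rows. These rows of $A$ again span a hyperplane that misses the origin. So $x'$ is a vertex both of $P(A,\bone)$ and of $\{x\ge\bzero:Ax\le\bone\}$. Different facets have different sets of tight rows, and therefore give different vertices. \qed

\bigskip

We have made no attempt to optimize $C$, and the value that the proof gives is large. By \cite{FKR}, part (i) cannot hold with $C<2$. The best exponent remains unknown.

\end{document}
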